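# The Last Iterate of Stochastic Mirror Descent Has No Polynomial Rate under Relative Smoothness and Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When smooth convex losses share a minimizer, the last iterate of SGD converges at the rate $\tilde O(1/T)$. We show that this does not extend to stochastic mirror descent under relative smoothness. For every horizon $T$ and every schedule of stepsizes in $[T^{-O(1)},1]$, we construct an entropic problem of polynomial dimension and initial divergence $O(\log^5T)$ whose $T$-th iterate has constant error with high probability. For unit stepsize, the method is the randomized multi-marginal Sinkhorn algorithm, and its averaged iterate has error $\tilde O(1/T)$ on the same problem. We also 1) determine, up to logarithms, the best last-iterate rate of a constant stepsize in terms of the smallest target probability, and 2) show that a clipped method attains the rate $O(1/T)$.

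## 1 Introduction

Many learning problems have the form
$$\min_x\ f(x)=\mathbb E_\xi f_\xi(x),\qquad f_\xi\ge 0,\quad f_\xi(x^*)=0\ \text{ for all }\xi, \tag{1}$$
with convex losses $f_\xi$. The existence of the common minimizer $x^*$ is called *interpolation*. It holds for overparameterized models, consistent linear systems and realizable continual learning. Classical guarantees concern an average of the iterates, whereas in practice one keeps the last iterate.

In Euclidean geometry, the last iterate is now well understood. After work on least squares [19, 9], Attia et al. [1] obtained polynomial rates for general smooth convex losses; see also [10]. Schliserman and Koren [17] then proved the rate $\tilde O(1/T)$ for $\beta$-smooth losses with any constant stepsize below $2/\beta$, and applied it to random projections onto convex sets.

For mirror descent, the counterpart of smoothness is relative smoothness [3, 15]. It gives the rate $O(1/T)$ for the last iterate of the deterministic method. Under interpolation, it also gives that rate for the stochastic method on average over the iterates [8, 7]; see also [11]. The available last-iterate analyses of the stochastic method need more, such as relative strong convexity [8, 7] or a moment bound on the gradient noise in a fixed norm [14, 13]. This leaves open whether relative smoothness and interpolation alone give a polynomial rate for the last iterate.

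We prove that they do not, even for the entropy and for exact Bregman projections onto affine sets. The closest negative result that we know is due to Cai et al. [4]. They show that optimistic multiplicative weights has a slow last iterate in zero-sum games, because very small probabilities retain a long memory. Small probabilities also serve as memory in our construction. However, their dynamics is deterministic, and in convex minimization a deterministic counterexample is ruled out by [3, 15].

### 1.1 Stochastic mirror descent

For positive scalars or vectors, let $\mathrm{KL}(y\|x)=\sum_j\big(y(j)\log\frac{y(j)}{x(j)}-y(j)+x(j)\big)$. A differentiable convex function $f_\xi$ on $(0,\infty)^d$ is *1-smooth relative to the entropy* if
$$f_\xi(y)\le f_\xi(x)+\langle\nabla f_\xi(x),y-x\rangle+\mathrm{KL}(y\|x)\qquad\text{for all }x,y>0. \tag{2}$$
Stochastic mirror descent draws independent copies $\xi_0,\xi_1,\dots$ of $\xi$ and sets
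$$x_{t+1}=x_t\odot\exp\big(-\eta_t\nabla f_{\xi_t}(x_t)\big). \tag{3}$$
Throughout, $\xi$ takes finitely many values, the stepsizes $\eta_t\in(0,1]$ are deterministic, and $D=\mathrm{KL}(x^*\|x_0)$.

### 1.2 Randomized Sinkhorn algorithm

Let $x^*$ and $x_0$ be positive probability vectors on $d$ atoms, and write $x(S)=\sum_{j\in S}x(j)$. Let $\xi$ be a random partition of the atoms into blocks. The equations $x(S)=x^*(S)$ for $S\in\xi$ prescribe one marginal distribution. The randomized Sinkhorn algorithm is
$$x_{t+1}(j)=x_t(j)\left(\frac{x^*(S)}{x_t(S)}\right)^{\eta_t},\qquad j\in S\in\xi_t. \tag{4}$$
For $\eta_t=1$, this is the KL projection onto the sampled constraint, that is, a step of iterative proportional fitting [5]. With only two marginals, fitted alternately, the last iterate has marginal error $O(D/T)$ in KL divergence [12, 2].

We consider three measures of error:
$$f(x)=\mathbb E\sum_{S\in\xi}\mathrm{KL}\big(x(S)\|x^*(S)\big),\qquad B(x)=\mathbb E\sum_{S\in\xi}\mathrm{KL}\big(x^*(S)\|x(S)\big),$$
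$$H(x)=\mathbb E\sum_{S\in\xi}\Big(\sqrt{x(S)}-\sqrt{x^*(S)}\Big)^2.$$
The next lemma collects known facts. The identification in part (i) is due to Mishchenko [16], and the relative smoothness to [3].

**Lemma 1.** Let $f_\xi(x)=\sum_{S\in\xi}\mathrm{KL}(x(S)\|x^*(S))$.

(i) The losses $f_\xi$ satisfy (1) and (2), and (4) coincides with (3).

(ii) $H\le\min\{f,B\}$.

(iii) Every iterate of (4) has total mass at most $1$.

(iv) The average $\bar x_T=\sum_{t<T}\eta_tx_t/\sum_{t<T}\eta_t$ satisfies $\mathbb E B(\bar x_T)\le D/\sum_{t<T}\eta_t$.

*Proof.* For $j\in S$ we have $\partial_jf_\xi(x)=\log\frac{x(S)}{x^*(S)}$. The Bregman divergence of $f_\xi$ is $\sum_S\mathrm{KL}(y(S)\|x(S))$, which is at most $\mathrm{KL}(y\|x)$ by the log-sum inequality. This proves (i). Part (ii) follows from $a\log(a/b)\ge2a-2\sqrt{ab}$.

The new mass of a block is $x_t(S)^{1-\eta_t}x^*(S)^{\eta_t}\le(1-\eta_t)x_t(S)+\eta_tx^*(S)$. This gives (iii), and also
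$$\mathrm{KL}(x^*\|x_{t+1})\le \mathrm{KL}(x^*\|x_t)-\eta_t\sum_{S\in\xi_t}\mathrm{KL}\big(x^*(S)\|x_t(S)\big). \tag{5}$$
Summing (5), taking expectations and using the convexity of $B$ gives (iv). ∎

## 2 Our results

By Lemma 1(ii), a lower bound on $H$ applies both to the objective $f$ and to the quantity $B$ that averaging controls. Our main result is such a bound.

**Theorem 1.** There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $T\le N$ be integers, let $\eta_0,\dots,\eta_{T-1}\in[1/N,1]$ be arbitrary, and let $\eta_{\min}$ be their minimum. Then there exist $d\le N^7$, positive probability vectors $x^*,x_0\in\mathbb R^d$ and a random partition $\xi$ such that the iterates (4) satisfy
$$\boxed{\ \mathrm{KL}(x^*\|x_0)\le C\log^5N\qquad\text{and}\qquad \mathbb P\big(H(x_T)\ge\tfrac13\big)\ge1-\tfrac1N.\ }$$
Moreover, $\min_jx^*(j)\ge\exp(-C\log^5N/\eta_{\min})$.

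The idea is as follows. Almost all the mass of $x^*$ lies on one atom $\tau$, which starts very small. Other atoms, called carriers, usually share a block with $\tau$. While a carrier holds the mass, most constraints look satisfied, so $\tau$ hardly grows. A rare sample erases a carrier, and other rare samples refill it until a deterministic clock expires. We arrange a relay in which each carrier is available during its own period and all carriers are erased by time $T$. The relay has only polylogarithmically many periods, which is too few for $\tau$ to grow.

*Proof.* We take $N$ large, and all $o(1)$ terms are uniform in $T$ and the stepsizes. Put
$$L=\lceil20\log N\rceil,\quad R=N^3,\quad\delta=N^{-12},\quad\Lambda=35L^5,\quad\varepsilon=\exp(-2\Lambda/\eta_{\min}).$$
Then $\varepsilon\le\delta/2$, $\log(2/\varepsilon)\le N^2$ and $\log(2/\delta)+1\le L$. The *weight* of a set of times $I$ is $\sigma(I)=\sum_{t\in I}\eta_t$.

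**Step 1: windows and shifts.** Start with $a=0$. While $T-a\ge5L$, set $b=a+\lfloor(T-a)/(5L)\rfloor$, call $[a,b)$ a *window*, and replace $a$ by $b$. Every window satisfies
$$T-b\ge4L(b-a). \tag{6}$$
Each window removes at least a fraction $1/(10L)$ of the remaining time. Hence there are at most $10L\log N+1\le L^2$ windows. Fewer than $5L$ steps lie outside them.

In a window $[a,b)$, for $k\ge0$, let $u_k$ be the least $t\le b$ with $\sigma([a,t))\ge16L2^k$. Set $u_k=b$ if there is no such $t$. In both cases $\sigma([a,u_k))\le16L2^k+1$. Call $[u_k,u_{k+1})$ a *shift* if its weight is at least $L$. Only the last nonempty interval of this form can fail to be a shift. Every shift $[u,v)$ satisfies
$$\sigma([a,u))\ge16L,\qquad L\le\sigma([u,v))\le2\sigma([a,u)). \tag{7}$$
A window contains at most $\log_2N\le L$ shifts, and its remaining steps have weight at most $18L$. In total, there are at most $L^3$ shifts, and the steps outside all shifts have weight at most $18L^3+5L\le19L^3$.

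**Step 2: a clock for each shift.** Write $\kappa=\varepsilon/2$ and consider the deterministic recursion
$$\zeta_{t+1}=\zeta_t\Big(\frac{4\delta}{\zeta_t+\kappa}\Big)^{\eta_t}. \tag{8}$$
We claim that for each shift $[u,v)$ there is $\zeta_0\in[\kappa^{N+1},\kappa]$ such that
$$\zeta_t\le\varepsilon/2\ \text{ for }t\le u,\qquad\zeta_t\ge\delta+\varepsilon\ \text{ for }t\ge v. \tag{9}$$

If $\zeta_t\le4\delta-\kappa$, then $\zeta_t\le\zeta_{t+1}\le4\delta\zeta_t/(\zeta_t+\kappa)\le4\delta-\kappa$. So the sequence is nondecreasing, and $\zeta_0\le\zeta_u\le\zeta_0\kappa^{-N}$. By continuity, some $\zeta_0$ in the stated interval gives $\zeta_u=\kappa$.

For $t\ge u$ we have $\zeta_t+\kappa\le2\zeta_t$, and therefore $\log\frac{2\delta}{\zeta_{t+1}}\le(1-\eta_t)\log\frac{2\delta}{\zeta_t}$. By (7), $\log\frac{2\delta}{\zeta_v}\le N^2e^{-L}$. Thus $\zeta_v\ge\frac32\delta\ge\delta+\varepsilon$, which proves (9).

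**Step 3: the instance.** There are three special atoms $\tau,\beta_1,\beta_2$. Each shift has $L$ *carriers*, so the number of carriers is $n\le L^4$. Each carrier $w$ has its own *clock atoms* $z_r$, for $r\in\{1,\dots,R\}$. It also has its own *fuel pairs* $h_{r,q},h'_{r,q}$, for $r\ne q$ in $\{1,\dots,R\}$. Hence $d\le3+n(1+R+2R^2)\le N^7$.

The masses are given in the table, where $\zeta_0$ is the value chosen for the carrier's shift.

| | $\tau$ | $\beta_1$ | $\beta_2$ | $w$ | $z_r$ | $h_{r,q}$ | $h'_{r,q}$ |
|---|---|---|---|---|---|---|---|
| $x^*$ | remaining mass | $\delta$ | $\delta$ | $\varepsilon$ | $\delta$ | $3\delta$ | $\kappa$ |
| $x_0$ | $e^{-2\Lambda}$ | remaining mass | $\delta$ | $\delta$ | $\zeta_0$ | $\kappa$ | $3\delta$ |

Both remaining masses are $1-o(1)$. We have $\min_jx^*(j)=\varepsilon/2\ge\exp(-3\Lambda/\eta_{\min})$ and
$$\mathrm{KL}(x^*\|x_0)\le\sum_jx^*(j)\log\frac1{x_0(j)}\le2\Lambda+3\delta d(N+1)N^2\le2\Lambda+1.$$

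To draw $\xi$, make the following independent choices. Choose a uniform *label* $q\in\{1,\dots,R\}$ and a uniform $i\in\{1,2\}$. For each carrier, with shift $[u,v)$ in window $[a,b)$, choose an action:

- *erase*, with probability $\frac1{2(b-a)}\le\frac12$;
- *refill*, with probability $\frac{4L}{\sigma([a,u))}\le\frac14$;
- *idle*, otherwise.

The blocks of $\xi$ are:

- the *main block*, consisting of $\tau$, $\beta_i$ and all idle carriers;
- the singleton $\{\beta_{3-i}\}$;
- $\{w\}$ for each erased carrier, and $\{w,z_q\}$ for each refilled carrier;
- $\{z_q\}$ for each carrier that is not refilled;
- $\{z_r,h_{r,q}\}$ and $\{h'_{r,q}\}$, for each carrier and each $r\ne q$;
- $\{h_{r,q'},h'_{r,q'}\}$, for each fuel pair with $q'\ne q$.

Every atom lies in exactly one block. The law of $\xi$ does not depend on time.

**Step 4: a likely event.** Let $\mathcal E$ be the event that all of the following hold.

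(a) The labels $q_0,\dots,q_{T-1}$ are distinct.

(b) Every carrier is erased at least once in $[b,T)$, where $[a,b)$ is its window.

(c) For every carrier, the refill steps in $[a,u)$ have weight at least $L$, and those in its shift $[u,v)$ have weight at most $16L$.

(d) Every shift has a carrier that is not erased during its window.

Condition (a) fails with probability at most $T^2/(2R)\le1/(2N)$. By (6), condition (b) fails with probability at most $ne^{-2L}$.

The two weights in (c) are sums of independent variables in $[0,1]$. The first has mean $4L$, and by (7) the second has mean at most $8L$. The multiplicative Chernoff bounds give failure probabilities at most $e^{-9L/8}$ and $e^{-8L/3}$ per carrier.

Each carrier avoids erasure during its window with probability at least $1/2$, independently of the others. So (d) fails with probability at most $L^32^{-L}$. Altogether, $\mathbb P(\mathcal E)\ge1-1/N$.

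We work on $\mathcal E$ from now on. A fuel pair starts with the correct total mass, so it does not change until its second index is drawn as the label. By (a), the atoms $h_{r,q_t}$ therefore have mass $\kappa$ at time $t$. At every time $s<t$, the atom $z_{q_t}$ shared a block of target mass $4\delta$ with $h_{q_t,q_s}$, so its mass has followed (8). Consequently, a refill at time $t$ multiplies the mass $w_t$ of a carrier by
$$\Big(\frac{\delta+\varepsilon}{w_t+\zeta_t}\Big)^{\eta_t}. \tag{10}$$

**Step 5: the main block.** Let $S_t$ be the main block at time $t$. Its atoms are multiplied by $e^{\lambda_t}$, where $\lambda_t=\eta_t\log\frac{x^*(S_t)}{x_t(S_t)}$. Write $\lambda_t^\pm=\max\{\pm\lambda_t,0\}$. Since $x_t(S_t)\le1$ and $x^*(S_t)\ge1-3d\delta\ge1-3N^{-5}$,
$$\sum_{t<T}\lambda_t^-\le\log2. \tag{11}$$

We will use the following consequence twice. Suppose that an atom starts with mass at least $\theta$, and that every step outside the main block sends its mass $y$ to at least $\min\{y,\theta\}$. Then its mass stays at least $\theta/2$. Indeed, $\min\{y,\theta\}$ can decrease only through the factors $e^{-\lambda_t^-}$.

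This applies to $\beta_1$ and $\beta_2$ with $\theta=\delta$. One of them is always in the main block, so
$$\lambda_t\le\eta_t\log(2/\delta)\le\eta_tL. \tag{12}$$

**Step 6: growth during a shift.** We show that every shift satisfies
$$\sum_{t\in[u,v)}\lambda_t\le33L^2. \tag{13}$$
Take the carrier provided by (d). At times $t<u$, (9) and (10) show that a refill gives $w_{t+1}\ge\min\{w_t,\delta\}$. An erasure gives $w_{t+1}\ge\min\{w_t,\varepsilon\}$. The argument of Step 5 with $\theta=\varepsilon$ yields $w_t\ge\varepsilon/2\ge\zeta_t$ for all $t\le u$. Hence, before time $u$, the factor (10) is at least $(\delta/(2w_t))^{\eta_t}$.

Put $y_t=\max\{0,\log\frac{\delta}{2w_t}\}$, so that $y_a\le N^2$. There is no erasure in $[a,u)$. In this interval, a refill gives $y_{t+1}\le(1-\eta_t)y_t$, and an idle step gives $y_{t+1}\le y_t+\lambda_t^-$. By (c) and (11),
$$y_u\le N^2e^{-L}+\log2\le1,\qquad\text{so}\qquad\log w_u\ge-L.$$

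There is no erasure in $[u,v)$ either. Every block has mass at most $1$, so a refill multiplies $w_t$ by at least $\delta^{\eta_t}\ge e^{-\eta_tL}$. Using (c) again,
$$0\ge\log w_v\ge-L-16L^2+\sum_{t\in[u,v),\ w\text{ idle}}\lambda_t.$$
By (12) and (c), the sum of $\lambda_t$ over this carrier's refill steps in $[u,v)$ is at most $16L^2$. Adding the two bounds proves (13).

**Step 7: the last iterate.** Apply (13) to the shifts and (12) to all other steps. Together with (11), this gives
$$\sum_{t<T}\lambda_t^+\le33L^5+19L^4+\log2\le\Lambda.$$
The atom $\tau$ is always in the main block, so $x_T(\tau)\le e^{-\Lambda}$.

By (b), each carrier is erased at some time $t\ge b\ge v$. Its mass just after that step is at most $\varepsilon^{\eta_t}\le e^{-2\Lambda}$. Later refills do not increase it, by (9) and (10). Later erasures send $y$ to at most $\max\{y,\varepsilon\}$, and $\varepsilon\le e^{-2\Lambda}$. Hence $x_T(w)\le e^{-\Lambda}$. Together, $\tau$ and the carriers have mass at most $(n+1)e^{-\Lambda}=o(1)$.

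Let $m_i=x_T(\beta_i)$, and consider a fresh partition. With probability $1/2$, the atom $\beta_i$ is in the main block, which then has mass $m_i+o(1)$ and target $1-o(1)$. Otherwise, $\beta_i$ forms a singleton with target $\delta$. Since $(1-s)^2+s^2\ge1/2$ for all $s$,
$$H(x_T)\ge\frac12\sum_{i=1}^2\Big[(1-\sqrt{m_i})^2+m_i\Big]-o(1)\ge\frac12-o(1)\ge\frac13.\qquad∎$$

The theorem has the following consequences.

1. Take $N$ to be a power of $T$. For no $c>0$ does a bound $\mathbb Ef(x_T)\le\mathrm{poly}(D,\log d)\,T^{-c}$ hold under (1) and (2), whatever schedule in $[T^{-O(1)},1]$ is used. This covers constant stepsizes as well as polynomial, linear and cosine decay.
2. For exact projections, $\eta_t=1$, such a bound fails even if the polynomial may also depend on $\log(1/\min_jx^*(j))$. Random KL projections thus behave differently from random Euclidean projections.
3. With $\eta_t=1$ and $T=N$, the averaged iterate of the same run has $\mathbb EH(\bar x_T)=O(\log^5T/T)$, by Lemma 1.
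4. The $\ell_1$ error of the marginals of $x_T$, averaged over $\xi$, is also at least $1/3$ on $\mathcal E$, because $(\sqrt a-\sqrt b)^2\le|a-b|$.

Our instance uses many partitions. For exact projections with uniform sampling, this is necessary. The proof uses the observation from [16] that drawing the same constraint twice in a row has no further effect.

**Proposition 1.** If $\eta_t=1$ and $\xi$ is uniform over $m\ge2$ partitions, then $\mathbb EB(x_T)\le D\sqrt{m/(T-1)}$ for all $T\ge2$.

*Proof.* Let $\tilde x_k$ be the iterates obtained by deleting immediate repetitions from $\xi_0,\xi_1,\dots$. Then $x_T=\tilde x_{K+1}$, where $K\sim\mathrm{Bin}(T-1,1-1/m)$ is independent of the sequence $(\tilde x_k)$.

For $k\ge1$, the point $\tilde x_k$ satisfies the last constraint used, and the next constraint is uniform among the others. So (5) gives $\sum_{k\ge1}\mathbb EB(\tilde x_k)\le D$. It follows that $\mathbb EB(x_T)\le D\max_k\mathbb P(K=k)$.

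The variance of $K$ is $V\ge(T-1)/(2m)$. On $[-\pi,\pi]$, its characteristic function has modulus at most $e^{-2V\theta^2/\pi^2}$. Fourier inversion gives $\mathbb P(K=k)\le\sqrt{\pi/(8V)}\le\sqrt{m/(T-1)}$. ∎

### 2.1 Methods that restore the rate

The construction relies on steps that shrink a coordinate by an enormous factor. We now show that excluding such steps restores the rate, with no restriction on growth. The argument combines a one-sided estimate for the entropy with the comparison to past iterates of Shamir and Zhang [18]. The constant-stepsize bound is an entropic analogue of those in [1, 10], and the linear schedule comes from [20, 6].

**Theorem 2.** Assume (1) and (2). Suppose that $\partial_jf_\xi(x_t)\le G$ for all $j,\xi,t$, where $G\ge0$, and put $c=1+G/2$. Let $\eta_0,\dots,\eta_T\le1/(2c)$ and $\sigma_s=\sum_{t=s}^T\eta_t$. Then the iterates (3) satisfy
$$\mathbb Ef(x_T)\le\frac{2D}{\sigma_0}\prod_{s<T}\Big(1+\frac{c\,\eta_s^2}{\sigma_{s+1}}\Big). \tag{14}$$
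In particular:

- a constant stepsize $\eta$ gives $\mathbb Ef(x_T)\le2D(eT)^{c\eta}/(\eta T)$;
- the schedule $\eta_t=\frac{T+1-t}{2c(T+1)}$ gives $\mathbb Ef(x_T)\le60cD/T$.

*Proof.* Let $\psi(s)=e^{-s}-1+s$ and $g=\nabla f_\xi(x)$. Taking $y=x\odot e^{-g}$ in (2) and using $f_\xi(y)\ge0$, we get
$$\sum_jx(j)\psi(g_j)\le f_\xi(x).$$
Next, $\psi(\eta s)\le c\eta^2\psi(s)$ for $s\le G$ and $0<\eta\le1$. For $s<0$, this holds because $\psi(s)/s^2=\int_0^1(1-r)e^{-rs}dr$ is decreasing. For $0\le s\le G$, it follows from $s^2/(2+s)\le\psi(s)\le s^2/2$.

For any $u>0$, a step $x^+=x\odot e^{-\eta g}$ from an iterate $x$ therefore satisfies
$$\mathrm{KL}(u\|x^+)-\mathrm{KL}(u\|x)=\eta\langle g,u-x\rangle+\sum_jx(j)\psi(\eta g_j)\le\eta f_\xi(u)-\eta(1-c\eta)f_\xi(x).$$
Put $F_t=\mathbb Ef(x_t)$, $\gamma_t=\eta_t(1-c\eta_t)$ and $U_s=\sum_{t=s}^T\gamma_tF_t$. Summing over $t=0,\dots,T$ with $u=x^*$ gives $U_0\le D$. Summing over $t=s,\dots,T$ with $u=x_s$, which is independent of these samples, gives $U_s\le\sigma_sF_s$. Hence
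$$U_{s+1}=U_s-\gamma_sF_s\le U_s\Big(1-\frac{\gamma_s}{\sigma_s}\Big)=U_s\,\frac{\sigma_{s+1}}{\sigma_s}\Big(1+\frac{c\eta_s^2}{\sigma_{s+1}}\Big).$$
Iterating this bound and using $U_T=\gamma_TF_T\ge\sigma_TF_T/2$ proves (14).

For a constant stepsize, the product equals $\prod_{k=1}^T(1+c\eta/k)\le(eT)^{c\eta}$. For the linear schedule, $\sigma_0=(T+2)/(4c)$ and $c\eta_s^2/\sigma_{s+1}\le2/(T+1)$. The product is then at most $e^2$, and $8e^2<60$. ∎

Theorems 1 and 2 determine the cost of returning the last iterate with the best constant stepsize. Up to logarithms in $T$, the rate $D/T$ of averaging is multiplied by $\log(1/\min_jx^*(j))$.

**Corollary 1.** For $1\le G\le T$, let
$$\mathcal R(T,G)=\inf_{0<\eta\le1}\ \sup\ \frac{\mathbb EH(x_T)}{D},$$
where the supremum is over all instances of (4) with constant stepsize $\eta$, $D>0$ and $\min_jx^*(j)\ge e^{-G}$. There are absolute constants $c_1,c_2>0$ such that, for all large $T$,
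$$\frac{c_1\,G}{T\log^5T}\le\mathcal R(T,G)\le\frac{c_2\,G\log T}{T}.$$

*Proof.* By Lemma 1(iii), all partial derivatives at the iterates are at most $G$. Theorem 2 with $\eta=1/(2c\log(eT))$ gives the upper bound.

For the lower bound, first suppose that $\eta\ge C\log^5T/G$. Then Theorem 1 with $N=T$ provides an admissible instance with $\mathbb EH(x_T)/D=\Omega(\log^{-5}T)$.

For smaller $\eta$, take $x^*=(\frac12,\frac12)$ and $x_0=(\frac9{10},\frac1{10})$, so that $D\le1$. Draw the partition into singletons with probability $p=\min\{1,1/(4\eta T)\}$, and the one-block partition otherwise. A draw of the first kind multiplies $\log(x(1)/x(2))$ by $1-\eta$, and a draw of the second kind preserves it.

By Markov's inequality, with probability at least $1/2$ the draws of the first kind have total weight at most $1/2$. In that case $x_T(1)\ge3x_T(2)$. The vector $\sqrt{x_T}$ then makes an angle of at least $\pi/12$ with the unit vector $\sqrt{x^*}$, so $H(x_T)\ge p\sin^2(\pi/12)$. Finally, $p=\Omega(G/(T\log^5T))$. ∎

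A small change to the algorithm removes the factor $G$. We clip the scaling ratio from below:
$$x_{t+1}(j)=x_t(j)\,\max\Big\{\frac{x^*(S)}{x_t(S)},\frac1e\Big\}^{\eta_t}\quad(j\in S\in\xi_t),\qquad\eta_t=\frac{T+1-t}{3(T+1)}. \tag{15}$$

**Corollary 2.** For every random partition, the iterates (15) satisfy $\mathbb EH(x_T)\le90D/T$.

*Proof.* For a block with target $m^*=x^*(S)$, define $\varphi_S(m)=\mathrm{KL}(m\|m^*)$ for $m\le em^*$, and $\varphi_S(m)=m-(e-1)m^*$ for $m\ge em^*$. Then $\varphi_S'(m)=\min\{\log(m/m^*),1\}$. So (15) is (3) for the losses $\sum_{S\in\xi}\varphi_S(x(S))$.

Both $\varphi_S$ and $m\log m-\varphi_S(m)$ are convex. As in Lemma 1, these losses satisfy (1) and (2), and their partial derivatives are at most $G=1$. Also, $\varphi_S(m)\ge(\sqrt m-\sqrt{m^*})^2$. On the linear piece, this follows from $2\sqrt e-1\ge e-1$. Theorem 2 with $c=3/2$ completes the proof. ∎

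Without clipping, the same schedule has no polynomial rate, by Theorem 1.

Some questions remain. Our instance depends on $T$ and on the schedule, and some entries of $x_0$ are exponentially small. We have not treated stepsizes that depend on the samples, or a uniform start in polynomial dimension. We also do not know whether the worst-case ratio $\mathbb EH(x_T)/D$ for exact projections tends to zero at all. Theorem 1 and (5) place it between $\Omega(\log^{-5}T)$ and $1$.

## References

[1] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.

[2] P.-C. Aubin-Frankowski, A. Korba, F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. NeurIPS, 2022.

[3] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Mathematics of Operations Research, 2017.

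[4] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS, 2024.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Annals of Probability, 1975.

[6] A. Defazio, A. Cutkosky, H. Mehta, K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. 2023.

[7] R. D'Orazio, N. Loizou, I. Laradji, I. Mitliagkas. Stochastic mirror descent: convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. TMLR, 2023.

[8] R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. ICML, 2021.

[9] I. Evron et al. From continual learning to SGD and back: better rates for continual linear models. 2025.

[10] G. Garrigos, D. Cortild, L. Ketels, J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. 2025.

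[11] F. Hanzely, P. Richtárik. Fastest rates for stochastic mirror descent methods. Computational Optimization and Applications, 2021.

[12] F. Léger. A gradient descent perspective on Sinkhorn. Applied Mathematics & Optimization, 2021.

[13] Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

[14] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.

[15] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM Journal on Optimization, 2018.

[16] K. Mishchenko. Sinkhorn algorithm as a special case of stochastic mirror descent. arXiv, 2019.

[17] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[18] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.

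[19] A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. NeurIPS, 2021.

[20] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. 2023.
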